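\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{\Large\bf A class of second order differential variational inequalities with an application to the dynamic Signorini problem with friction and wear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We study a system made of a pointwise differential variational inequality, a second order evolution equation with memory, and a parabolic variational inequality. It describes a viscoelastic body with long memory and damage that strikes a rigid moving foundation, slides on it and wears. We prove existence, uniqueness and Lipschitz dependence on the data, with no smallness condition. It follows that the dynamic Signorini problem with sliding friction and Archard wear is globally well posed in the energy class. This holds on every Lipschitz domain in dimension two or three, for every friction coefficient and every positive wear coefficient. Nonpenetration is imposed exactly, on the displacement, and the contact pressure is not regularized. For regular data we also treat the exact, slip dependent laws of Coulomb and Archard. The solution is unique up to the first sticking time, it is global if the foundation is fast enough, and it differs from the usual sliding approximation by at most a constant divided by the foundation speed. An example shows that uniqueness can fail if inertia is dropped.

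\section{Introduction}

Let $V\subset H\subset V^*$ and $Y\subset Y_1\subset Y^*$ be Gelfand triples of separable Hilbert spaces, and let $K_Y\subset Y$ be nonempty, closed and convex. Let $D$ be a finite measure space, $I=[0,T]$ and $\Sigma=I\times D$. Given a bounded linear operator $\gamma:V\to L^3(D;\R^d)$ and a measurable unit vector field $\nu$ on $D$, we write $u_\nu=\nu\cdot\gamma u$. This paper concerns the following differential variational inequality (DVI): find $u:I\to V$, $\zeta:I\to K_Y$ and $w,p:\Sigma\to\R$ such that, for a.e. $t\in I$,
\begin{equation}\label{1.1}
\left\{\begin{array}{l}
\dot w=\alpha p,\qquad p\in\beta(u_\nu-w-g)\quad\text{a.e. on }D,\\[2pt]
\ddot u+C\dot u+A(t,u)+\int_0^tB(t-s,u(s),\zeta(s))\,ds+\gamma^*F(t,\cdot,w,p,\gamma\dot u)=f,\\[2pt]
(\dot\zeta,\eta-\zeta)_{Y_1}+a(\zeta,\eta-\zeta)\ge(\phi(t,u,\zeta),\eta-\zeta)_{Y_1},\quad\forall\eta\in K_Y,\\[2pt]
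u(0)=u_0,\quad\dot u(0)=v_0,\quad w(0)=0,\quad\zeta(0)=\zeta_0.
\end{array}\right.
\end{equation}
Here $\beta$ is a maximal monotone graph. In the applications $u$, $\zeta$, $w$ and $p$ are the displacement, the damage, the wear and the contact pressure.

If $\beta$ is $\beta_n(z):=nz^+$, the first line of \eqref{1.1} is a normal compliance law with wear. Our main interest is in $\beta_\infty:=\partial I_{(-\infty,0]}$, for which that line becomes
\begin{equation}\label{1.2}
u_\nu\le g+w,\qquad p\ge0,\qquad p\,(u_\nu-g-w)=0,\qquad\dot w=\alpha p.
\end{equation}
This is Signorini's condition for a gap that grows by Archard's law \cite{Archard}; see \cite{SJK} for the model.

The systematic study of DVIs goes back to Pang and Stewart \cite{PS}. Our starting point is the paper of Chu, Chen, Huang and Xiao \cite{Chu}. They solved a system of this kind without inertia and applied it to quasistatic sliding contact with long memory, damage and wear. In their model the unilateral constraint acts on the velocity. The pressure that produces friction and wear is a given Lipschitz function, and its Lipschitz constant $L_p$ must satisfy $(1+\|\mu\|_\infty)L_p<m_{\mathcal C}$, where $\mu$ is the friction coefficient and $m_{\mathcal C}$ is the monotonicity constant of the viscosity. Smallness conditions are also used by Sofonea et al. \cite{SPS} and in the recent extension by Li et al. \cite{LTWY}. Dynamic problems with wear have been treated with normal compliance \cite{ASWK,KSS,KS02}, and with permanent contact under a smallness condition \cite{CHX}. In none of these models is the wear driven by the reaction of a rigid obstacle which the body can leave and strike again.

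Such an obstacle is a well known source of difficulty in dynamics. For viscoelastic bodies without wear, weak solutions of the dynamic Signorini problem exist when friction is absent \cite{PeS,SS} or nonlocal \cite{Cocou,KS04}. Local Coulomb friction is treated in \cite{EJK} for a small coefficient and a constraint on the velocity. These are existence theorems. Uniqueness was proved by Lebeau and Schatzman \cite{LS} for the scalar wave equation in a half-space. We know of no uniqueness theorem for a viscoelastic body with inertia, in dimension two or three, with Signorini's condition on the displacement, with or without wear.

We show that any positive wear rate makes the problem well posed. There are two contributions. The first is Theorem \ref{t3.1}, which gives unique solvability and Lipschitz stability for \eqref{1.1} without a smallness condition and uniformly in $\beta$. The second is its application to contact. Theorem \ref{t4.1} gives global well-posedness and an energy identity for \eqref{1.2} with the sliding friction law of \cite{Chu,SPS} and arbitrary $\mu$. That law neglects the velocity of the body in comparison with that of the foundation. Theorem \ref{t5.1} treats the exact laws and justifies this approximation. Unlike \cite{Chu}, we take the viscosity linear and independent of time, and we keep the inertia, which cannot be removed (Example \ref{ex}). Our estimates degenerate as the wear rate tends to zero, and we claim nothing about contact without wear.

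The proof starts from the fact that \eqref{1.2} is, at each boundary point, a Skorokhod problem \cite{Sk}, or equivalently a one-sided play operator. The pressure therefore depends on the normal velocity in a Lipschitz way for the norm of $L^1(I)$. This estimate is classical in the theory of hysteresis \cite{BS,Vis}, and hysteresis operators have been used in one-dimensional dynamic contact by Krej\v c\'\i\ and Petrov \cite{KP}. The estimate fails in $L^2(I)$, so the usual energy argument for uniqueness does not close, and the elasticity system has no maximum principle to replace it. The main new step is Lemma \ref{l3.3}. It says that, with an exponential weight in time, the map from boundary tractions to boundary velocities has small norm on the mixed space $L^{3/2}(D;L^1(I))$. To verify its hypothesis for rough domains and coefficients we use the exponential weights of Davies \cite{Davies} and the standard summation of off-diagonal estimates \cite{Auscher}.

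Section 2 collects known results, and Section 3 solves \eqref{1.1}. Section 4 treats the Signorini problem with sliding friction and wear, and Section 5 the exact laws.

\section{Preliminaries}

The pairing of $V^*$ and $V$ is $\langle\cdot,\cdot\rangle$, and $c$ is a positive constant that may change at each occurrence. We put $X_q=L^q(D;\R^d)$, so that $\gamma^*:X_{3/2}\to V^*$ is bounded. For scalar or vector functions we write
$$Jv(t)=\int_0^tv(s)\,ds,\qquad\|h\|_Z=\Big(\int_D\Big(\int_0^T|h(t,x)|\,dt\Big)^{3/2}dx\Big)^{2/3}.$$
Note that $\|h\|_{L^1(\Sigma)}\le c\|h\|_Z\le c\|h\|_{L^{3/2}(\Sigma)}$. We shall use four known results.

\begin{lemma}\label{l2.1}\cite{DL}
Let $C\in\mathcal L(V,V^*)$ be symmetric and coercive. Then $-C$ generates a semigroup $S(t)$ of self-adjoint contractions on $H$, which is also strongly continuous on $V$ and on $V^*$. For $t>0$,
\begin{equation}\label{2.1}
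\|S(t)\|_{H\to V}+\|S(t)\|_{V^*\to H}\le ct^{-1/2},\qquad\|CS(t)\|_{H\to H}\le t^{-1}.
\end{equation}
For $y_0\in H$ and $\Phi\in L^2(I;V^*)$, the problem $\dot y+Cy=\Phi$, $y(0)=y_0$ has a unique solution $y\in L^2(I;V)\cap H^1(I;V^*)\subset C(I;H)$. It is given by Duhamel's formula, and $\frac d{dt}\|y\|_H^2=2\langle\dot y,y\rangle$.
\end{lemma}

\begin{lemma}\label{l2.2}\cite[Chapter III]{Brezis}
Let $j:\R\to[0,\infty]$ be convex and lower semicontinuous, $j(z_0)<\infty$ and $b\in L^2(I)$. Then $\dot z+\partial j(z)\ni b$, $z(0)=z_0$ has a unique solution $z\in H^1(I)$, and $j(z)$ is absolutely continuous with derivative $(b-\dot z)\dot z$. If $\partial j$ is replaced by its Yosida approximations, the solutions converge uniformly to $z$.
\end{lemma}

\begin{lemma}\label{l2.3}\cite{Brezis,HM}
Let $a$ be a continuous symmetric bilinear form on $Y$ such that $a(\eta,\eta)+a_1\|\eta\|_{Y_1}^2\ge a_2\|\eta\|_Y^2$ for some $a_1\in\R$ and $a_2>0$. For $\psi\in L^2(I;Y_1)$ and $\zeta_0\in K_Y$ there is a unique $\zeta\in H^1(I;Y_1)\cap L^2(I;Y)$, with values in $K_Y$ and $\zeta(0)=\zeta_0$, such that
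$$(\dot\zeta,\eta-\zeta)_{Y_1}+a(\zeta,\eta-\zeta)\ge(\psi,\eta-\zeta)_{Y_1},\quad\forall\eta\in K_Y,\ \text{a.e. in }I.$$
Two such solutions satisfy $\|\zeta_1(t)-\zeta_2(t)\|_{Y_1}^2\le c\|\zeta_{01}-\zeta_{02}\|_{Y_1}^2+c\int_0^t\|\psi_1-\psi_2\|_{Y_1}^2ds$.
\end{lemma}

\begin{lemma}\label{l2.4}\cite[Lemma 7.1.1]{Henry}
Let $0<\vartheta<1$. If a bounded measurable function $b\ge0$ satisfies $b(t)\le c_1+c_2\int_0^t(t-s)^{-\vartheta}b(s)\,ds$ on $I$, then $b$ is bounded by a constant depending only on $c_1,c_2,\vartheta$ and $T$.
\end{lemma}

\section{Unique solvability for DVI \eqref{1.1}}

We make the following assumptions.
\begin{itemize}
\item[H(C):] $C\in\mathcal L(V,V^*)$ is symmetric and coercive.
\item[H($\gamma$):] $\gamma\in\mathcal L(V,X_3)$, and
\begin{itemize}
\item[(a)] $\|\gamma v\|_{X_2}^2\le c\|v\|_V\|v\|_H$ for all $v\in V$;
\item[(b)] $M(t):=\gamma S(t)\gamma^*$ satisfies $\|M(t)\|_{X_3\to X_3}\le ct^{-1/2}$ for $0<t\le1$.
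\end{itemize}
\item[H(A):] $A:I\times V\to V^*$ is continuous, and Lipschitz on $V$ uniformly in $t$.
\item[H(B):] $B:I\times V\times Y_1\to V^*$ is continuous, and Lipschitz on $V\times Y_1$ uniformly in $t$.
\item[H($\phi$):] $\phi:I\times V\times Y_1\to Y_1$ is measurable in $t$, Lipschitz on $V\times Y_1$ uniformly in $t$, and $\phi(\cdot,0,0)\in L^2(I;Y_1)$. The form $a$ is as in Lemma \ref{l2.3}.
\item[H($\beta$):] $\beta$ is a maximal monotone graph in $\R\times\R$ with $\beta(z)=\{0\}$ for $z<0$. The function $\alpha$ is measurable on $\Sigma$, and $0<\underline\alpha\le\alpha\le\overline\alpha<\infty$.
\item[H(F):] $F:\Sigma\times\R\times\R\times\R^d\to\R^d$ is measurable in $(t,x)$ and Lipschitz in the other variables with a constant $L_F$. Also $F^0:=F(\cdot,0,0,0)\in L^2(\Sigma;\R^d)$.
\item[H(0):] $u_0\in V$, $v_0\in H$, $\zeta_0\in K_Y$, $f\in L^2(I;V^*)$, $g\in L^2(D)$ and $u_{0\nu}\le g$.
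\end{itemize}
A solution of \eqref{1.1} is understood to have the regularity
\begin{equation}\label{reg}
u\in H^1(I;V)\cap H^2(I;V^*),\quad\zeta\in H^1(I;Y_1)\cap L^2(I;Y),\quad w\in H^1(I;L^2(D)),\quad p\in L^2(\Sigma).
\end{equation}

\begin{theorem}\label{t3.1}
Under these assumptions, DVI \eqref{1.1} has a unique solution. Moreover, let $(u_i,\zeta_i,w_i,p_i)$, $i=1,2$, be the solutions for the data $(u_{0i},v_{0i},\zeta_{0i},f_i,g_i,F_i)$, and put
\begin{align*}
\Delta={}&\|u_{01}-u_{02}\|_V+\|v_{01}-v_{02}\|_H+\|\zeta_{01}-\zeta_{02}\|_{Y_1}+\|f_1-f_2\|_{L^2(I;V^*)}\\
&+\|g_1-g_2\|_{L^2(D)}+\|(F_1-F_2)(\cdot,w_2,p_2,\gamma\dot u_2)\|_Z.
\end{align*}
Then
\begin{align}
\|u_1-u_2\|_{L^2(I;V)}+\|\zeta_1-\zeta_2\|_{C(I;Y_1)}+\|p_1-p_2\|_Z+\|\gamma\dot u_1-\gamma\dot u_2\|_Z&\le c\Delta,\label{lip}\\
\|u_1-u_2\|_{H^1(I;V)}+\|\dot u_1-\dot u_2\|_{C(I;H)}&\le c_*\Delta^{1/5}.\label{hol}
\end{align}
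The constant $c$ depends on these data only through $L_F$. The constant $c_*$ depends also on a bound for the norms of $u_{0i},v_{0i},\zeta_{0i},f_i,g_i$ and $F_i^0$. Neither depends on $\beta$.
\end{theorem}

The proof rests on four lemmas. The first concerns the contact law at a single point.

\begin{problem}\label{p3.1}
Given $z_0\le0$, $b\in L^2(I)$ and a measurable $\alpha:I\to[\underline\alpha,\overline\alpha]$, find $z\in H^1(I)$ and $p\in L^2(I)$ such that
$$\dot z+\alpha p=b,\quad p\in\beta(z)\quad\text{a.e. in }I,\qquad z(0)=z_0.$$
\end{problem}

\begin{lemma}\label{l3.1}
Problem \ref{p3.1} has a unique solution, and
\begin{equation}\label{L2}
\int_0^t\alpha p^2\,ds\le\int_0^tpb\,ds,\quad\forall t\in I,
\end{equation}
with equality if $\beta=\beta_\infty$. Two solutions with the same $\alpha$ satisfy
\begin{equation}\label{L1}
\int_0^t\alpha|p_1-p_2|\,ds\le|z_{01}-z_{02}|+\int_0^t|b_1-b_2|\,ds,\quad\forall t\in I.
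\end{equation}
\end{lemma}

\begin{proof}
We have $\beta=\partial j$, where $j\ge0$ and $j=0$ on $(-\infty,0]$. After the bi-Lipschitz change of time $t\mapsto\int_0^t\alpha$, Lemma \ref{l2.2} gives existence, uniqueness and $\int_0^tp\dot z\,ds=j(z(t))$. This proves \eqref{L2} and the case of equality.

Write $\bar z,\bar p,\bar b$ for the differences. We claim that $\frac d{dt}|\bar z|+\alpha|\bar p|\le|\bar b|$ a.e. Where $\bar z\ne0$, multiply $\dot{\bar z}+\alpha\bar p=\bar b$ by $\operatorname{sign}\bar z$ and note that $\bar p\operatorname{sign}\bar z=|\bar p|$ by monotonicity. Almost everywhere on $\{\bar z=0\}$ the derivatives of $\bar z$ and $|\bar z|$ vanish, so $\alpha\bar p=\bar b$ there. Integrating the claim gives \eqref{L1}.
\end{proof}

The solution $p$ depends continuously on $(z_0,b,\alpha)$, from $\R\times L^2(I)\times L^2(I)$ into $L^1(I)$. This follows from \eqref{L1}, because a solution for $(\alpha,b)$ is also one for $(\alpha',b+(\alpha'-\alpha)p)$. Given $v\in L^2(I;V)$, we may therefore solve Problem \ref{p3.1} at a.e. $x\in D$, with $z_0=u_{0\nu}(x)-g(x)$ and $b=v_\nu(\cdot,x)$, and obtain a measurable function $p_v$ on $\Sigma$. Put
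$$w_v=J(\alpha p_v),\qquad\mathcal Pv=F(\cdot,w_v,p_v,\gamma v).$$
For $u=u_0+Jv$ we have $z=u_\nu-w_v-g$. So $(w_v,p_v)$ is the only pair that satisfies the first line of \eqref{1.1} with $w(0)=0$. By \eqref{L2}, \eqref{L1} and H(F), for a.e. $x$ and all $t$,
\begin{equation}\label{P}
\int_0^t|\mathcal Pv|^2ds\le c\int_0^t\big(|\gamma v|^2+|F^0|^2\big)ds,\qquad\int_0^t|\mathcal Pv_1-\mathcal Pv_2|\,ds\le c\int_0^t|\gamma v_1-\gamma v_2|\,ds.
\end{equation}

\begin{remark}\label{r3.1}
Let $\beta=\beta_\infty$. Then $\dot z=0$ a.e. on $\{z=0\}$, and $p=0$ elsewhere. Hence
\begin{equation}\label{wdot}
0\le\dot w\le|\dot u_\nu|,\qquad p\,\dot u_\nu=\alpha p^2\quad\text{a.e. on }\Sigma.
\end{equation}
By Skorokhod's lemma \cite{Sk}, $w(t)=\max_{s\le t}(u_\nu(s)-g)^+$. The same formula holds if $w(\cdot,x)\ge u_\nu(\cdot,x)-g(x)$ is only assumed to start from $0$, to be continuous and nondecreasing, and to increase only at times of contact. So the square integrability of the pressure is a consequence of the contact law.
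\end{remark}

Next we eliminate the damage.

\begin{lemma}\label{l3.2}
For $u\in L^2(I;V)$, the third line of \eqref{1.1} has a unique solution $\zeta_u\in H^1(I;Y_1)\cap L^2(I;Y)$ with $\zeta_u(0)=\zeta_0$. Put
$$\mathcal Eu(t)=A(t,u(t))+\int_0^tB(t-s,u(s),\zeta_u(s))\,ds.$$
If $\zeta_i$ and $\mathcal E_iu_i$ correspond to $(u_i,\zeta_{0i})$, $i=1,2$, then for all $t\in I$,
\begin{equation}\label{E}
\|\zeta_1(t)-\zeta_2(t)\|_{Y_1}^2+\int_0^t\|\mathcal E_1u_1-\mathcal E_2u_2\|_{V^*}^2ds\le c\|\zeta_{01}-\zeta_{02}\|_{Y_1}^2+c\int_0^t\|u_1-u_2\|_V^2ds.
\end{equation}
\end{lemma}

\begin{proof}
Map $\theta\in C(I;Y_1)$ to the solution in Lemma \ref{l2.3} with $\psi=\phi(\cdot,u,\theta)$. By the estimate in that lemma, some power of this map is a contraction. This gives $\zeta_u$. The same estimate and Gronwall's inequality bound the first term in \eqref{E}. The bound for the second follows from H(A) and H(B).
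\end{proof}

For $\lambda\ge1$ and a Banach space $E$, we use the weighted norms
$$\|y\|_{\lambda,E}=\|e^{-\lambda t}y\|_{L^2(I;E)},\qquad[h]_\lambda=\|e^{-\lambda t}h\|_Z.$$
Until $\lambda$ is fixed, $c$ does not depend on it. The next lemma is the key estimate.

\begin{lemma}\label{l3.3}
For $h\in L^2(I;X_2)$, the function $(M*h)(t)=\int_0^tM(t-s)h(s)\,ds$ satisfies
$$\|e^{-\lambda t}M*h\|_{L^{3/2}(\Sigma)}\le c\lambda^{-1/12}[h]_\lambda.$$
\end{lemma}

\begin{proof}
Put $K(t)=\gamma S(t)$. By \eqref{2.1} and H($\gamma$), $\|K(t)\|_{H\to X_2}\le ct^{-1/4}$ and $\|K(t)\|_{H\to X_3}\le ct^{-1/2}$. We have
$$M(t)=K(t/2)K(t/2)^*,\qquad M'(t)=-K(t/3)\,CS(t/3)\,K(t/3)^*.$$
Thus $M(t)$ is self-adjoint on $X_2$, with norm at most $ct^{-1/2}$. Since $X_3\subset X_2$, its operator norm on $X_3$ satisfies, for all $t>0$,
\begin{equation}\label{M}
\|M(t)\|\le ct^{-3/4},\qquad\|M'(t)\|\le ct^{-7/4},\qquad\|M(t)\|\le ct^{-1/2}.
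\end{equation}
The last bound is H($\gamma$)(b) for $t\le1$, and it follows from the first for $t>1$.

Let $\varphi\in L^3(\Sigma;\R^d)$ have norm one, and extend it by zero to $\R\times D$. By Fubini's theorem,
\begin{equation}\label{dual}
\int_\Sigma e^{-\lambda t}(M*h)\cdot\varphi=\int_\Sigma e^{-\lambda s}h\cdot\psi,\qquad\psi(s):=\int_0^\infty e^{-\lambda t}M(t)\varphi(s+t)\,dt.
\end{equation}
Choose $\eta\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\eta(2^{-j}t)=1$ for $t>0$. Put
$$M_j(t)=\eta(2^{-j}t)e^{-\lambda t}M(t),\qquad\psi_j(s)=\int_0^\infty M_j(t)\varphi(s+t)\,dt.$$
Each $\psi_j$ belongs to $W^{1,3}(\R;X_3)$ and has compact support. By \eqref{M} and the inequality $\lambda te^{-\lambda t}\le1$,
$$\|\psi_j\|_{L^3(\R\times D)}\le\int_0^\infty\|M_j\|\,dt\le c2^{j/2}e^{-\lambda2^{j-1}},\qquad\|\dot\psi_j\|_{L^3(\R\times D)}\le\int_0^\infty\|M_j'\|\,dt\le c2^{-3j/4}.$$
In particular $\psi=\sum_j\psi_j$ in $L^3(\R\times D)$. For a.e. $x$ we have $\sup_s|\psi_j(s,x)|^3\le3\int_\R|\psi_j|^2|\dot\psi_j|\,ds$. Integrating over $D$ and using H\"older's inequality, we get
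$$\Big\|\sup_s|\psi_j(s,\cdot)|\Big\|_{L^3(D)}^3\le c\,2^{j}e^{-\lambda2^j}2^{-3j/4}=c\,2^{j/4}e^{-\lambda2^j}.$$
Hence $|\psi(s,x)|\le\psi^\sharp(x):=\sum_j\sup_s|\psi_j(s,x)|$ a.e., and
$$\|\psi^\sharp\|_{L^3(D)}\le c\sum_{j\in\mathbb Z}2^{j/12}e^{-\lambda2^j/3}\le c\lambda^{-1/12}.$$
The integral in \eqref{dual} is at most $[h]_\lambda\|\psi^\sharp\|_{L^3(D)}$. Taking the supremum over $\varphi$ ends the proof.
\end{proof}

On $L^2(I;V)$ we now introduce the weaker norm
$$N_\lambda(y)=[\gamma y]_\lambda+\|Jy\|_{\lambda,V}.$$

\begin{lemma}\label{l3.4}
Let $y_0\in H$, $\Phi\in L^2(I;V^*)$ and $h\in L^2(I;X_2)$. The solution of $\dot y+Cy=\Phi+\gamma^*h$, $y(0)=y_0$ satisfies
\begin{align}
\|y\|_{\lambda,V}&\le c\big(\|y_0\|_H+\|\Phi\|_{\lambda,V^*}+\lambda^{-1/4}\|h\|_{\lambda,X_2}\big),\label{lin1}\\
N_\lambda(y)&\le c\lambda^{-1/12}\big(\|y_0\|_H+\|\Phi\|_{\lambda,V^*}+[h]_\lambda\big).\label{lin2}
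\end{align}
\end{lemma}

\begin{proof}
Put $e(y)=\|y\|_{\lambda,V}+\lambda^{1/2}\|y\|_{\lambda,H}$. By H($\gamma$)(a), $\|\gamma y\|_{\lambda,X_2}\le c\lambda^{-1/4}e(y)$. Testing the equation with $e^{-2\lambda t}y$ gives
$$e(y)^2\le c\|y_0\|_H^2+c\big(\|\Phi\|_{\lambda,V^*}+\lambda^{-1/4}\|h\|_{\lambda,X_2}\big)e(y).$$
So $e(y)$ is bounded by the right side of \eqref{lin1}.

By linearity it suffices to prove \eqref{lin2} in two cases. If $h=0$, it follows from the bound for $e(y)$, because $[\gamma y]_\lambda\le c\|\gamma y\|_{\lambda,X_2}$ and $\|Jy\|_{\lambda,V}\le\lambda^{-1}\|y\|_{\lambda,V}$.

Now let $y_0=0$ and $\Phi=0$. Since $\|S(t)\gamma^*\|_{X_2\to V}\le ct^{-3/4}$, Duhamel's integral converges in $V$ for a.e. $t$. Thus $\gamma y=M*h$, and Lemma \ref{l3.3} bounds $[\gamma y]_\lambda$. The function $Jy$ solves the same equation with initial value $0$ and right side $\gamma^*Jh$. We apply \eqref{lin1} with this right side in the role of $\Phi$, then Minkowski's inequality, and then Young's convolution inequality:
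$$\|Jy\|_{\lambda,V}\le c\|e^{-\lambda t}Jh\|_{L^2(I;X_{3/2})}\le c\|e^{-\lambda t}Jh\|_{L^{3/2}(D;L^2(I))}\le c\lambda^{-1/2}[h]_\lambda.$$
This proves \eqref{lin2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3.1}]
For $v\in L^2(I;V)$, let $\Lambda v$ be the solution $y$ of
$$\dot y+Cy=f-\mathcal E(u_0+Jv)-\gamma^*\mathcal Pv,\qquad y(0)=v_0.$$
By Lemmas \ref{l3.1} and \ref{l3.2}, the solutions of \eqref{1.1} correspond one to one to the fixed points $v=\dot u$ of $\Lambda$.

The integral inequalities in \eqref{P} and \eqref{E} hold for every $t$. Integration by parts shows that they remain true when a decreasing exponential weight is inserted in the integrals. Lemma \ref{l3.4} therefore gives
$$\|\Lambda v\|_{\lambda,V}\le c_*+c\lambda^{-1/4}\|v\|_{\lambda,V},\qquad N_\lambda(\Lambda v_1-\Lambda v_2)\le c\lambda^{-1/12}N_\lambda(v_1-v_2)$$
on all of $L^2(I;V)$. Fix $\lambda$ so that both factors are at most $1/2$. Then $\Lambda$ has at most one fixed point, and it maps the ball $\mathcal K=\{v:\|v\|_{\lambda,V}\le2c_*\}$ into itself.

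This ball is complete for $N_\lambda$. Indeed, an $N_\lambda$-Cauchy sequence $(v_n)$ in $\mathcal K$ has a subsequence $(v_{n'})$ that converges weakly in $L^2(I;V)$ to some $v\in\mathcal K$. The norm $N_\lambda$ is continuous on $L^2(I;V)$, hence weakly lower semicontinuous. So $N_\lambda(v_n-v)\le\liminf_{n'}N_\lambda(v_n-v_{n'})\to0$. The Banach fixed point theorem now gives a solution.

We turn to the estimates. Let $\Lambda_i$ and $\mathcal P_i$ correspond to the two sets of data, and put $v_i=\dot u_i$. By \eqref{L1} and H(F), $\|\mathcal P_1v_2-\mathcal P_2v_2\|_Z\le c\Delta$. Together with \eqref{E}, \eqref{lin2} and the contraction property of $\Lambda_1$, this gives
$$N_\lambda(v_1-v_2)\le2N_\lambda(\Lambda_1v_2-\Lambda_2v_2)\le c\Delta.$$
Using \eqref{L1} and \eqref{E} once more, we obtain \eqref{lip}.

Finally, put $h=\mathcal P_1v_1-\mathcal P_2v_2$. We have $\|h\|_{L^1(\Sigma)}\le c\Delta$ and $\|h\|_{L^2(\Sigma)}\le c_*$, so $\|h\|_{L^{5/3}(\Sigma)}\le c_*\Delta^{1/5}$. Let $y=v_1-v_2$ and $e=\|y\|_{C(I;H)}+\|y\|_{L^2(I;V)}$. Then
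$$\int_\Sigma|\gamma y|^{5/2}\le\int_0^T\|\gamma y\|_{X_2}\|\gamma y\|_{X_3}^{3/2}dt\le c\int_0^T\|y\|_H^{1/2}\|y\|_V^2dt\le ce^{5/2}.$$
Testing the equation for $y$ with $y$ gives $e^2\le c\Delta^2+c(\Delta+\|h\|_{L^{5/3}(\Sigma)})e$. Since $\Delta\le c_*$, this proves \eqref{hol}.
\end{proof}

\begin{corollary}\label{c3.1}
Let $(u_n,\zeta_n,w_n,p_n)$ and $(u,\zeta,w,p)$ be the solutions for $\beta_n$ and $\beta_\infty$, with the same data. Then $u_n\to u$ in $H^1(I;V)$, $\zeta_n\to\zeta$ in $C(I;Y_1)$, and $\|p_n-p\|_Z\to0$.
\end{corollary}

\begin{proof}
Let $(\hat w_n,\hat p_n)$ solve the first line of \eqref{1.1} for the graph $\beta_n$ and the fixed function $u$. The $\beta_n$ are the Yosida approximations of $\beta_\infty$. So, for a.e. $x$, Lemma \ref{l2.2} gives $\hat w_n\to w$ uniformly on $I$, and then $\hat p_n\rightharpoonup p$ in $L^2(I)$ by \eqref{L2}. Moreover,
$$\limsup_n\int_0^T\alpha\hat p_n^2\,dt\le\int_0^Tp\,\dot u_\nu\,dt=\int_0^T\alpha p^2\,dt,$$
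so the convergence is strong. By \eqref{L2} and dominated convergence, $\hat p_n\to p$ in $L^2(\Sigma)$. Hence $h_n:=F(\cdot,w,p,\gamma\dot u)-F(\cdot,\hat w_n,\hat p_n,\gamma\dot u)$ tends to $0$ in $L^2(\Sigma;\R^d)$. Now $(u,\zeta,\hat w_n,\hat p_n)$ solves \eqref{1.1} with $\beta_n$ and $F+h_n$, and the result follows from \eqref{lip} and \eqref{hol}.
\end{proof}

\section{An application to the dynamic Signorini problem with long memory, damage, friction and wear}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary $\Gamma$ is divided into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, and $\Gamma_1$ has positive measure. We put $\Sigma_i=I\times\Gamma_i$. The subscripts $\nu$ and $\tau$ denote normal and tangential components, $\mathbb S^d$ is the space of symmetric matrices, $\eps(u)$ is the symmetric gradient, and $\odot$ is the symmetrized tensor product.

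The body has unit density. It is clamped on $\Gamma_1$ and loaded on $\Gamma_2$. Along $\Gamma_3$, at an initial distance $g$, lies a rigid foundation that moves with tangential velocity $v^*$. With $k$ the wear coefficient, we set $n^*=-v^*/|v^*|$ and $\alpha=k|v^*|$.

\begin{problem}\label{p4.1}
Find a displacement $u$, a stress $\sigma$, a damage field $\zeta$, a wear function $w$ and a pressure $p=-\sigma_\nu$ such that
\begin{align}
&\sigma(t)=\mathcal C\eps(\dot u(t))+\mathcal A(t,\eps(u(t)))+\int_0^t\mathcal B(t-s,\eps(u(s)),\zeta(s))\,ds&&\text{in }I\times\Omega,\label{const}\\
&\ddot u-\operatorname{Div}\sigma=f_0,\qquad\dot\zeta-\kappa\Delta\zeta+\partial I_{[0,1]}(\zeta)\ni\phi(t,\eps(u),\zeta)&&\text{in }I\times\Omega,\\
&u=0\ \text{ on }\Sigma_1,\qquad\sigma\nu=f_2\ \text{ on }\Sigma_2,\qquad\partial\zeta/\partial\nu=0&&\text{on }I\times\Gamma,\\
&u_\nu\le g+w,\qquad p\ge0,\qquad p\,(u_\nu-g-w)=0&&\text{on }\Sigma_3,\label{sig}\\
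&-\sigma_\tau=\mu p\,n^*,\qquad\dot w=\alpha p&&\text{on }\Sigma_3,\label{slide}
\end{align}
with $u(0)=u_0$, $\dot u(0)=v_0$, $w(0)=0$ and $\zeta(0)=\zeta_0$.
\end{problem}

The constitutive law, the damage equation and the form of \eqref{slide} follow \cite{Chu}. Here, however, $p$ is the unknown reaction to the constraint \eqref{sig}.

Let $H=L^2(\Omega;\R^d)$ and $V=\{v\in H^1(\Omega;\R^d):v=0\text{ on }\Gamma_1\}$, with the $H^1$ norm. Let $Y=H^1(\Omega)$, $Y_1=L^2(\Omega)$, $K_Y=\{\eta\in Y:0\le\eta\le1\}$ and $a(\zeta,\eta)=\kappa\int_\Omega\nabla\zeta\cdot\nabla\eta$. We take $D=\Gamma_3$, and $\gamma$ is the trace. The operator $C$ is given by $\langle Cu,v\rangle=\int_\Omega\mathcal C\eps(u):\eps(v)$, and $A$, $B$ are built from $\mathcal A$, $\mathcal B$ in the same way. Finally, $\langle f,v\rangle=\int_\Omega f_0\cdot v+\int_{\Gamma_2}f_2\cdot v$.

Green's formula leads to the following definition. A \emph{weak solution} has the regularity \eqref{reg}, with $\sigma_\tau\in L^2(\Sigma_3;\R^d)$. It satisfies the initial conditions, the damage inequality in \eqref{1.1}, the conditions on $\Sigma_3$ almost everywhere, and
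\begin{equation}\label{weak}
\ddot u+C\dot u+A(t,u)+\int_0^tB(t-s,u(s),\zeta(s))\,ds+\gamma^*(p\nu-\sigma_\tau)=f.
\end{equation}
We assume the following.
\begin{itemize}
\item[H(1):] $\mathcal A:\Omega\times I\times\mathbb S^d\to\mathbb S^d$ and $\mathcal B:\Omega\times I\times\mathbb S^d\times\R\to\mathbb S^d$ are measurable in $x$, continuous in $t$ and uniformly Lipschitz in the other variables. The functions $\mathcal A(\cdot,\cdot,0)$ and $\mathcal B(\cdot,\cdot,0,0)$ are bounded.
\item[H(2):] $\mathcal C(x)$ is a symmetric linear map of $\mathbb S^d$. It is measurable in $x$, bounded and uniformly positive definite.
\item[H(3):] $\kappa>0$. The function $\phi:\Omega\times I\times\mathbb S^d\times\R\to\R$ is measurable in $(x,t)$ and uniformly Lipschitz in the other variables, and $\phi(\cdot,\cdot,0,0)\in L^2(\Omega\times I)$.
\item[H(4):] $\mu,k\in L^\infty(\Gamma_3)$, $\mu\ge0$ and $k\ge\underline k>0$. The field $v^*\in C(I;X_\infty)$ is tangential, and $|v^*|\ge\underline v>0$.
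\item[H(5):] $f_0\in L^2(I;H)$, $f_2\in L^2(\Sigma_2;\R^d)$, and $u_0,v_0,\zeta_0,g$ are as in H(0).
\end{itemize}
The Fr\'emond--Nedjar source displayed in \cite{Chu} satisfies H(3) only after truncation.

\begin{theorem}\label{t4.1}
Under H(1)--H(5), Problem \ref{p4.1} has a unique weak solution. It depends on the initial data, the loads, $g$ and $\mu$ as in \eqref{lip} and \eqref{hol}. It is the limit, in the sense of Corollary \ref{c3.1}, of the solutions with the normal compliance law $p=n(u_\nu-g-w)^+$. For every $t\in I$,
\begin{equation}\label{energy}
\frac12\|\dot u(t)\|_H^2+\int_0^t\!\!\int_\Omega\sigma:\eps(\dot u)+\int_0^t\!\!\int_{\Gamma_3}\big(\alpha p^2+\mu p\,n^*\cdot\dot u_\tau\big)=\frac12\|v_0\|_H^2+\int_0^t\langle f,\dot u\rangle\,ds.
\end{equation}
\end{theorem}

The only hypothesis of Section 3 that needs work is H($\gamma$)(b). For $0<t\le1$ put $\rho=\sqrt t$, and divide $\R^d$ into the cubes $Q_i=\rho(i+[0,1)^d)$, $i\in\mathbb Z^d$. Choose smooth functions $0\le\chi_i\le1$, equal to $1$ on $Q_i$ and supported in the concentric cube $3Q_i$, with $|\nabla\chi_i|\le c/\rho$. Below, $c$ does not depend on $t$ or on the cubes.

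\begin{lemma}\label{l4.1}
Let $\varphi\in H$ vanish outside $Q_j$, with $\|\varphi\|_H=1$, and let $y=S(t)\varphi$. Then
\begin{equation}\label{off}
\|y\|_H+\rho\|y\|_V+\rho^2\|Cy\|_H\le c,\qquad\|\chi_iy\|_H+\rho\|\chi_iy\|_V\le ce^{-|i-j|}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $C$ is coercive by Korn's inequality, so the first estimate follows from \eqref{2.1}. For $v\in V$ and a Lipschitz function $\eta$ we have $\eps(\eta v)=\eta\eps(v)+v\odot\nabla\eta$. Therefore
\begin{equation}\label{IMS}
\langle C(\eta v),\eta v\rangle=\langle Cv,\eta^2v\rangle+\int_\Omega\mathcal C(v\odot\nabla\eta):(v\odot\nabla\eta).
\end{equation}
Take $\eta(x)=\exp(2|x-\rho j|/\rho)$ and $v=S(s)\varphi$. The left side is nonnegative, so
$$\frac d{ds}\|\eta v\|_H^2=-2\langle Cv,\eta^2v\rangle\le c\rho^{-2}\|\eta v\|_H^2.$$
At $s=t=\rho^2$ we get $\|\eta y\|_H\le c\|\eta\varphi\|_H\le c$. Hence $\|y\|_{L^2(\Omega\cap3Q_i)}\le ce^{-2|i-j|}$. Now \eqref{IMS} with $\eta=\chi_i$ gives
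$$\|\chi_iy\|_V^2\le c\|Cy\|_H\|y\|_{L^2(\Omega\cap3Q_i)}+c\rho^{-2}\|y\|_{L^2(\Omega\cap3Q_i)}^2\le c\rho^{-2}e^{-2|i-j|},$$
and the second estimate follows.
\end{proof}

\begin{lemma}\label{l4.2}
The trace operator satisfies H($\gamma$).
\end{lemma}

\begin{proof}
The trace inequality in $W^{1,1}(\Omega)$, applied to $|v|^q$ for $q=2,3$, gives $\|\gamma v\|_{X_q}^q\le c\|v\|_{L^{2q-2}}^{q-1}\|v\|_V$. Since $\|v\|_{L^4}\le c\|v\|_V^{d/4}\|v\|_H^{1-d/4}$, we obtain
$$\|\gamma v\|_{X_q}\le c\|v\|_V^{\theta_q}\|v\|_H^{1-\theta_q},\qquad\theta_2=\frac12,\quad\theta_3=\frac{d+2}6.$$
This proves (a) and shows that $\gamma\in\mathcal L(V,X_3)$. We apply it to $\chi_iy$ and use \eqref{off}. For $K(t)=\gamma S(t)$ this gives
$$\|1_{Q_i}K(t)1_{Q_j}\|_{H\to X_q}\le c\rho^{-\theta_q}e^{-|i-j|},\qquad q=2,3.$$
Since $M(2t)=\sum_jK(t)1_{Q_j}K(t)^*$, it follows that
$$\|1_{Q_i}M(2t)1_{Q_l}\|_{X_2\to X_3}\le c\rho^{-\theta_2-\theta_3}\sum_je^{-|i-j|-|j-l|}\le c\rho^{-\theta_2-\theta_3}e^{-|i-l|/2}.$$
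The surface measure of $\Gamma\cap Q_l$ is at most $c\rho^{d-1}$, so $\|1_{Q_l}h\|_{X_2}\le c\rho^{(d-1)/6}\|1_{Q_l}h\|_{X_3}$. As $\theta_2+\theta_3-(d-1)/6=1$, we find
$$\|1_{Q_i}M(2t)h\|_{X_3}\le c\rho^{-1}\sum_le^{-|i-l|/2}\|1_{Q_l}h\|_{X_3}.$$
Young's inequality in $\ell^3(\mathbb Z^d)$ gives $\|M(2t)h\|_{X_3}\le ct^{-1/2}\|h\|_{X_3}$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4.1}]
The weak formulation is \eqref{1.1} with $\beta=\beta_\infty$ and $F(t,x,w,p,v)=p(\nu+\mu n^*)$. Korn's inequality and H(2) give H(C), and Lemma \ref{l4.2} gives H($\gamma$). Assumptions H(A), H(B) and H($\phi$) follow from H(1), H(3) and dominated convergence. Assumptions H($\beta$), H(F) and H(0) follow from H(4) and H(5). So Theorem \ref{t3.1} and Corollary \ref{c3.1} apply. Testing \eqref{weak} with $\dot u$ and using \eqref{wdot} gives \eqref{energy}.
\end{proof}

The next example shows that the theorem is false for the quasistatic problem. It uses an affine field, as do Hild's examples of nonuniqueness in static friction \cite{Hild}.

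\begin{example}\label{ex}
Fix any constant $\mu>0$, and delete $\ddot u$ and the condition $\dot u(0)=v_0$ from Problem \ref{p4.1}. Let
$$\Omega=\{x\in\R^2:0<x_2<1,\ 0<x_1+\mu x_2<1\}.$$
Let $\Gamma_3$ be the lower side and $\Gamma_1$ the upper side, and take $v^*=(-1,0)$ and $k=1/2$. On $\Gamma_3$ we have $\nu=(0,-1)$ and $\mathbf m:=\nu+\mu n^*=(\mu,-1)$. This vector is parallel to the lateral sides.

Put $U=(1-x_2)(-2/\mu,-1)$, $E=\eps(U)$ and $\Theta=-\mathbf m\otimes\mathbf m$. Then $U_\nu=1$ on $\Gamma_3$, and $\Theta:E=1$. The tensor
$$\mathcal C\eps=(\Theta:\eps)\Theta+\eps-|E|^{-2}(E:\eps)E$$
satisfies H(2) and $\mathcal CE=\Theta$. Hence $CU=-\gamma^*\mathbf m$. Let $W\in V$ be smooth and equal to $(0,1)$ for $x_2<1/2$. Then $CW$ is given by smooth forces in $\Omega$ and on $\Gamma_2$.

Take $\mathcal A=\mathcal C$, $\mathcal B=0$, $\phi=0$, $g=0$, $u_0=0$ and $T\le3$. Let $f=(\dot l+l)CW$, where $l(t)=t^2/2-t^3/6\ge0$. Direct substitution shows that
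$$(u,p,w)=(lW,\,0,\,0)\qquad\text{and}\qquad(u,p,w)=\Big(lW+t^2U,\ 2t+t^2,\ \frac{t^2}2+\frac{t^3}6\Big)$$
are both solutions. In the first the body lifts off, and in the second it stays in contact.
\end{example}

\section{An application to the exact laws of Coulomb and Archard}

The conditions \eqref{slide} arise when the slip velocity $\xi=\dot u_\tau-v^*$ is replaced by $-v^*$. We now do without this approximation.

\begin{problem}\label{p5.1}
Solve Problem \ref{p4.1} with \eqref{slide} replaced by
\begin{equation}\label{exact}
|\sigma_\tau|\le\mu p,\qquad-\sigma_\tau\cdot\xi=\mu p|\xi|,\qquad\dot w=kp|\xi|\qquad\text{on }\Sigma_3.
\end{equation}
\end{problem}

Weak solutions are defined as before. We need some regularity near the contact zone. For $r>d$, $r'=r/(r-1)$ and $\Phi\in V^*$, put
$$\|\Phi\|_{-1,r}=\sup\{\langle\Phi,v\rangle:v\in V,\ \|v\|_{W^{1,r'}}\le1\}\in[0,\infty].$$
\begin{itemize}
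\item[H(6):] There are $r\in(d,6]$ and an open set $O\supset\overline\Gamma_3$ such that $\|y\|_{W^{1,r}}\le c\|Cy\|_{-1,r}$ for every $y\in V$ that vanishes outside $O$.
\item[H(7):] $u_0,v_0\in V\cap W^{1,r}(\Omega;\R^d)$, $f_0\in L^\infty(I;H)$ and $f_2\in L^\infty(\Sigma_2;\R^d)$.
\end{itemize}
For $d=2$, H(6) follows from H(2) whenever $\Gamma_1$ is a finite union of nondegenerate closed arcs \cite{HMW}. For $d=3$ it holds, for example, if $\overline\Gamma_1\cap\overline\Gamma_3=\emptyset$ and both $\Gamma$ and $\mathcal C$ are smooth near $\overline\Gamma_3$, by the classical $L^r$ theory of the traction problem \cite{ADN}.

\begin{theorem}\label{t5.1}
Assume H(1)--H(7), and put $\delta_0=\essinf_{\Gamma_3}|v_{0\tau}-v^*(0)|$.
\begin{itemize}
\item[(i)] If $\delta_0>0$, Problem \ref{p5.1} has a weak solution on an interval $I^*$, with $p$ and $1/|\xi|$ bounded on each $[0,t']\subset I^*$. Either $I^*=I$, or $I^*=[0,T^*)$ with $0<T^*\le T$ and
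$$\liminf_{t\uparrow T^*}\ \essinf_{\Gamma_3}|\xi(t)|=0.$$
Every weak solution with bounded pressure on an interval $[0,t']\subset I^*$ coincides with this one.
\item[(ii)] For each $\alpha_0>0$ there are constants $v_\sharp$ and $c$, independent of $k$ and $v^*$, with the following property. If $\underline k\,\underline v\ge\alpha_0$ and $\underline v>v_\sharp$, then $\delta_0>0$, $I^*=I$, and
$$\|u-\hat u\|_{L^2(I;V)}+\|\zeta-\hat\zeta\|_{C(I;Y_1)}+\|\partial_t(w-\hat w)\|_Z\le c/\underline v,$$
where $(\hat u,\hat\zeta,\hat w)$ is the solution of Problem \ref{p4.1}.
\end{itemize}
\end{theorem}

The proof uses a pointwise bound for the velocity on $\Gamma_3$. Fix $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline\Gamma_3$. Put $\langle\chi\Phi,v\rangle=\langle\Phi,\chi v\rangle$ and
$$|y|_*=\|y\|_V+\|\chi y\|_{W^{1,r}},\qquad\|\Phi\|_*=\|\Phi\|_{V^*}+\|\chi\Phi\|_{-1,r}.$$
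These quantities may be infinite. They are lower semicontinuous on $V$ and $V^*$, respectively. For Lipschitz $\eta$ and $y,v\in V$,
\begin{equation}\label{comm}
\langle C(\eta y),v\rangle=\langle Cy,\eta v\rangle+\int_\Omega\mathcal C(y\odot\nabla\eta):\eps(v)-\int_\Omega\mathcal C\eps(y):(v\odot\nabla\eta).
\end{equation}
Since $d<r\le6$, we have $V\subset L^r$, $W^{1,r'}\subset L^2$ and $W^{1,r}\subset C(\overline\Omega)$. Thus \eqref{comm} with $\eta=\chi$, together with H(6), gives
\begin{equation}\label{star1}
\|\gamma y\|_{X_\infty}\le c|y|_*,\qquad c^{-1}|y|_*\le\|Cy\|_*\le c|y|_*.
\end{equation}
The same embeddings, the trace inequality in $W^{1,1}$ and the formula $\eps(\chi v)=\chi\eps(v)+v\odot\nabla\chi$ give, for $0\le\zeta\le1$,
\begin{equation}\label{star2}
\begin{gathered}
\|\varphi\|_*\le c\|\varphi\|_H,\qquad\|\gamma^*h\|_*\le c\|h\|_{X_\infty},\qquad\|f(t)\|_*\le c,\\
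\|A(t,y)\|_*+\|B(t,y,\zeta)\|_*\le c(1+|y|_*).
\end{gathered}
\end{equation}

\begin{lemma}\label{l5.1}
Let $\vartheta=(1+d/r)/2<1$. Then $\|\gamma S(t)\Phi\|_{X_\infty}\le ct^{-\vartheta}\|\Phi\|_*$ for $0<t\le T$.
\end{lemma}

\begin{proof}
By \eqref{star1}, \eqref{star2} and \eqref{2.1},
\begin{equation}\label{crude}
\|\gamma S(t)\Phi\|_{X_\infty}\le c\|CS(t)\Phi\|_H\le ct^{-3/2}\|\Phi\|_{V^*}.
\end{equation}
So only small $t$ matter. We use the cubes of Section 4, and assume that $3Q_i\subset O$ whenever $Q_i$ meets $\Gamma_3$. Fix such an $i$, and put $\omega=d/2-d/r\in(0,1]$.

Let $y$ be as in Lemma \ref{l4.1}. The inequalities of Gagliardo--Nirenberg, Sobolev and H\"older give
$$\|y\|_{L^r}\le c\rho^{-\omega},\qquad\|v\|_{L^2(\Omega\cap3Q_i)}\le c\rho^{1-\omega}\|v\|_{W^{1,r'}}.$$
By \eqref{off}, each term on the right of \eqref{comm} with $\eta=\chi_i$ is then at most $c\rho^{-1-\omega}\|v\|_{W^{1,r'}}$. So H(6) gives $\|\chi_iy\|_{W^{1,r}}\le c\rho^{-1-\omega}$. With $\theta=d/(2+2\omega)<1$, the Gagliardo--Nirenberg inequality and \eqref{off} yield
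\begin{equation}\label{infty}
\|\chi_iy\|_{L^\infty}\le c\|\chi_iy\|_{W^{1,r}}^\theta\|\chi_iy\|_H^{1-\theta}\le c\rho^{-d/2}e^{-(1-\theta)|i-j|}.
\end{equation}

Let $h\in X_2$ vanish outside $Q_i$, with $\|h\|_{X_1}=1$. By duality, $\|1_{Q_j}K(t)^*h\|_H$ is bounded by the right side of \eqref{infty}. We apply \eqref{off} to each term of
$$z:=S(2t)\gamma^*h=\sum_jS(t)1_{Q_j}K(t)^*h$$
and obtain
$$\|z\|_{H^1(\Omega\cap Q_l)}\le c\rho^{-1-d/2}e^{-(1-\theta)|i-l|/2}.$$
H\"older's inequality on each cube and summation over $l$ give $\|z\|_{W^{1,r'}}\le c\rho^{\omega-1-d/2}=ct^{-\vartheta}$. For small $t$, the cubes $Q_l$ that meet $\{\chi\ne1\}$ satisfy $|i-l|\ge1/(c\rho)$. Hence $\|(1-\chi)z\|_V\le c$, and
$$\int_{\Gamma_3}\gamma S(2t)\Phi\cdot h=\langle\chi\Phi,z\rangle+\langle\Phi,(1-\chi)z\rangle\le ct^{-\vartheta}\|\Phi\|_*.$$
Taking the supremum over $h$ and $i$ proves the lemma.
\end{proof}

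\begin{lemma}\label{l5.2}
Let $h\in L^\infty(\Sigma_3;\R^d)$, and let $u\in H^1(I;V)\cap H^2(I;V^*)$ solve
$$\ddot u+C\dot u+\mathcal Eu+\gamma^*h=f,\qquad u(0)=u_0,\quad\dot u(0)=v_0.$$
Then $\gamma\dot u\in C(I;X_\infty)$, with initial value $\gamma v_0$. If moreover $|h|\le L|\gamma\dot u|$ a.e., then $|\gamma\dot u|\le m_L$ a.e., where $m_L$ depends on $L$ but not on $h$, $k$ or $v^*$.
\end{lemma}

\begin{proof}
Put $h^\sharp(t)=1+\|h\|_{L^\infty((0,t)\times\Gamma_3)}$. Testing with $\dot u$ and using Gronwall's inequality gives $\|\dot u(t)\|_H\le ch^\sharp(t)$. Integrating the equation in time gives
$$Cu=\Phi-J\mathcal Eu,\qquad\Phi:=Cu_0+v_0-\dot u+J(f-\gamma^*h),$$
and $\|\Phi(t)\|_*\le ch^\sharp(t)$ by \eqref{star1} and \eqref{star2}.

Regard $\Phi$ and the damage $\zeta_u$ as given. The last equation is then a Volterra equation for $u$ with Lipschitz right side. Its Picard iterates $u^n$, starting from $0$, converge to $u$ in $C(I;V)$. By \eqref{star1} and \eqref{star2}, the functions $b_n(t)=\sup_{s\le t}|u^n(s)|_*$ satisfy $b_{n+1}\le ch^\sharp+cJb_n$. By induction $b_n(t)\le ch^\sharp(t)e^{ct}$, and lower semicontinuity gives $|u(t)|_*\le ch^\sharp(t)$.

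Consequently $\Psi=f-\mathcal Eu-\gamma^*h-Cv_0$ satisfies $\|\Psi(s)\|_*\le ch^\sharp(s)$ a.e. We apply $\gamma S(t')$ to Duhamel's formula for $\dot u-v_0$ and let $t'\downarrow0$. By Lemma \ref{l5.1} and dominated convergence, for a.e. $t$,
$$\gamma\dot u(t)=\gamma v_0+\int_0^t\gamma S(t-s)\Psi(s)\,ds.$$
For each $t'>0$, the part of the integral with $s<t-t'$ is continuous in $X_\infty$, by \eqref{crude}. The rest is uniformly $O((t')^{1-\vartheta})$. This proves the continuity.

If $|h|\le L|\gamma\dot u|$, the nondecreasing function $b(t)=\max_{s\le t}\|\gamma\dot u(s)\|_{X_\infty}$ satisfies
$$b(t)\le c+c\int_0^t(t-s)^{-\vartheta}(1+Lb(s))\,ds.$$
Lemma \ref{l2.4} gives the bound $m_L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5.1}]
We shall use Theorem \ref{t3.1} and Lemma \ref{l5.2} also on subintervals $[0,t']$.

I). For $\delta>0$ put $|\xi|_\delta=\max(|\xi|,\delta)$ and
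$$G_\delta(\xi)=\frac1{k|\xi|_\delta}\Big(\nu+\mu\frac\xi{|\xi|_\delta}\Big),\qquad L_\delta=\frac{1+\|\mu\|_\infty}{\underline k\,\delta}.$$
Then $|G_\delta|\le L_\delta$, and $G_\delta$ is Lipschitz with constant $2L_\delta/\delta$. By the \emph{$\delta$-problem} we mean \eqref{1.1} with the first line $\dot w\in\beta_\infty(u_\nu-w-g)$ and with the boundary term $\gamma^*(\dot w\,G_\delta(\xi))$. As long as $|\xi|\ge\delta$, it is equivalent to Problem \ref{p5.1}, through $p=\dot w/(k|\xi|)$ and $\sigma_\tau=-\mu p\,\xi/|\xi|$.

Apply Theorem \ref{t3.1} with $\beta=\beta_\infty$ and with $\alpha$ replaced by $1$, so that the fourth unknown is $q=\dot w$. For $R>0$ take the Lipschitz function
$$F(t,x,w,q,v)=\min(q^+,R)\,G_\delta(v_\tau-v^*).$$
Along the solution, $F$ is bounded, and $|F|\le L_\delta|\gamma\dot u|$ by \eqref{wdot}. Lemma \ref{l5.2} gives $\dot w\le|\gamma\dot u|\le m_{L_\delta}$. For $R\ge m_{L_\delta}$ the truncation is therefore inactive. So the $\delta$-problem has a solution $u^\delta$ with bounded $\dot w$. It is the only such solution on any $[0,t']$, because two of them solve the same truncated problem when $R$ is large.

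II). Let $0<\delta<\delta_0$. The function $t\mapsto\essinf_{\Gamma_3}|\xi^\delta(t)|$ is continuous by Lemma \ref{l5.2}, and it starts from $\delta_0$. Let $T_\delta>0$ be the first time it equals $\delta$, with $T_\delta=T$ if there is none. On $[0,T_\delta]$, $u^\delta$ solves Problem \ref{p5.1} with bounded pressure. It also solves there the $\delta'$-problem for each $\delta'<\delta$. So $u^{\delta'}=u^\delta$ on $[0,T_\delta]$, and $T_{\delta'}\ge T_\delta$, with strict inequality if $T_\delta<T$. We obtain a solution on $I^*=\bigcup_\delta[0,T_\delta]$, and the alternative in (i) holds.

Consider any weak solution with bounded pressure on $[0,t']$, and choose $\delta$ with $t'\le T_\delta$. Its traction is bounded by \eqref{exact}. By Lemma \ref{l5.2}, its slip velocity is continuous in $X_\infty$, and its wear rate is therefore bounded. Let $t''$ be the first time its least slip speed equals $\delta$, with $t''=t'$ if there is none. On $[0,t'']$ it solves the $\delta$-problem, so it equals $u^\delta$ there. The definition of $T_\delta$ now excludes $t''<t'$. This proves (i).

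III). Put $\delta=\underline v/2$, $L=2(1+\|\mu\|_\infty)/\alpha_0$ and $v_\sharp=2m_L$. Since $L_\delta\le L$, the solution $u^\delta$ satisfies $\dot w\le|\gamma\dot u|\le m_L$. If $\underline v>v_\sharp$, then $|\xi^\delta|\ge\underline v-m_L>\delta$ on $\Sigma_3$. Thus $\delta_0>\delta$ and $T_\delta=T$.

Problem \ref{p4.1} is \eqref{1.1} with $\alpha$ replaced by $1$ and with $F_1=q\,G_\delta(-v^*)$, whose Lipschitz constant is at most $L$. The solution of Problem \ref{p5.1} solves the same system with $F_2=F_1+h$, where $h=\dot w\,(G_\delta(\xi)-G_\delta(-v^*))$ is regarded as a given function. We have
$$|h|\le m_L\,\frac{2L}\delta\,m_L=\frac{4Lm_L^2}{\underline v},$$
and (ii) follows from \eqref{lip}.
\end{proof}

\begin{remark}
At a sticking point the wear rate in \eqref{exact} vanishes, and the wear no longer controls the pressure. Theorem \ref{t5.1} says nothing about existence or uniqueness beyond $T^*$.
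\end{remark}

\end{document}
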